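\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib}

\newcommand{\ME}{\mathsf{E}}
\newcommand{\MP}{\mathsf{P}}
\newcommand{\VAR}{\mathsf{VAR}}
\newcommand{\BIAS}{\mathsf{BIAS}}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\veps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{exam}{Example}
\newtheorem{remark}{Remark}

\title[The interaction between jumps and smoothness]{Minimax autocovariance estimation in a semiparametric change point model with $m$-dependent errors: the interaction between jumps and smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
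We study the estimation of the autocovariances of $m$-dependent errors when the signal is a continuous function plus a step function. The continuous part moves by at most $\delta$ between neighbouring sampling points. The step function has at most $K$ jumps, of size at most $M\le\infty$, and its segments contain at least $L\ge m+2$ observations. We show that the minimax root mean squared error is of order
\[
n^{-1/2}+\delta^2+\min\Big\{\frac{K\delta M}{n},\ \frac{K\delta}{n\sqrt L},\ \Big(\frac{K\delta^2}{n^{3/2}L^2}\Big)^{1/3}\Big\},
\]
up to a factor that is at most logarithmic and is bounded at the parametric rate. Hence $\sqrt n$ consistency is possible if and only if $\delta=O(n^{-1/4})$ and $K\delta\min(M,L^{-1/2})=O(\sqrt n)$. The lower bound holds for Gaussian errors. The upper bound needs only four moments once $L$ exceeds a fixed multiple of $m+1$.

The third term comes from the interaction of the two parts of the signal. For instance, with bounded $L$ and $K$ of order $n$, the H\"older exponent required for $\sqrt n$ consistency rises from $1/4$ to $1/2$. We also give a difference-based estimator without tuning parameters whose variance is $O(1/n)$ whatever the number and size of the jumps.
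\end{abstract}

\maketitle

\section{Introduction}\label{sec.intro}

Suppose that we observe
\begin{equation}\label{eq.model}
y_i=f(x_i)+g(x_i)+\veps_i,\qquad x_i=i/n,\quad i=1,\ldots,n,
\end{equation}
where $f$ is continuous with $\int_0^1f=0$, $g$ is a step function, and $(\veps_i)$ is a centered, strictly stationary, $m$-dependent process. The integer $m\geq 0$ is known. We want to estimate $\gamma_h=\ME[\veps_0\veps_h]$, $0\le h\le m$. The difficulty of this task depends on the modulus of continuity $\omega$ of $f$, and on three features of $g$: the number $K$ of jumps, the size $M$ of the largest jump, and the number $L$ of observations in the shortest segment.

\citet{LT} asked which combinations of these quantities permit $\sqrt n$ consistency. Their Theorem~2 establishes it for first order difference-based estimators when the errors are Gaussian, the change points are more than $(m+1)/n$ apart, and, for some $\epsilon>0$,
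\begin{equation}\label{eq.LT}
\omega\big((m+1)/n\big)=o(n^{-1/4}),\qquad K=o(n^{\epsilon}),\qquad M=o(n^{-\epsilon}).
\end{equation}
These conditions force the total variation of $g$ to vanish. \citet[Theorem~7]{TM} treat piecewise H\"older signals and non-Gaussian errors, with $o(\sqrt n)$ bounded jumps more than $4(m+1)/n$ apart. For independent Gaussian errors, the quantile estimators of \citet{CH} tolerate $o(\sqrt n)$ jumps of any size. Difference-based methods for other dependence structures and targets are developed by \citet{CLZ}, \citet{GKLS} and \citet{Chan}.

More is known when one of the two components is absent. If $g=0$, the errors are independent and $f$ is $\alpha$-H\"older, \citet{WBCL} show that the mean contributes an unavoidable error $n^{-2\alpha}$ to variance estimation. This explains the exponent $1/4$ in \eqref{eq.LT}. If $f=0$, the bias due to the jumps can be removed by extrapolating squared differences in the lag, an idea of \citet{MS}. \citet{HNX} develop a minimax theory for such unbiased quadratic estimators under independence. \citet{LHNXD} give autocovariance estimators whose expectation is free of $g$ as soon as $L\ge m+2$. These methods allow $K$ to be of order $n$, although their variance grows with the sum of the squared jumps.

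These results suggest that $\omega(1/n)=O(n^{-1/4})$ and $L\ge m+2$ should be enough for $\sqrt n$ consistency in \eqref{eq.model}, at least for bounded jumps. Our first contribution is to show that they are not, and to find the correct condition. Near a jump, a small movement of $f$ is multiplied by the size of the jump, and many such products can imitate a change in $\gamma_h$. Theorem~\ref{th.main} measures this effect by upper and lower bounds on the minimax risk over all estimators. Corollary~\ref{cor.rootn} then replaces \eqref{eq.LT} by a necessary and sufficient condition. To our knowledge, the interaction term has not been identified before.

The second contribution is Theorem~\ref{th.free}. It gives a nonlinear difference-based estimator which needs only four moments, is exactly unbiased when $f=0$, and has a variance bound that does not involve $g$. In particular, it achieves the conclusion of Theorem~2 of \citet{LT} under weaker hypotheses.

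Several of our tools have a history. Empirical characteristic functions are used to estimate a Gaussian variance by \citet{CJ}, and with a data-driven frequency by \citet{KG}. Controlling a large increment by its neighbours is familiar in volatility estimation, cf.~\citet{ADS}. The lower bound of order $\delta^2$ follows the moment matching argument of \citet{WBCL}, with Gaussian quadrature as in \citet{WY} and \citet{Kot}. The lower bound for the interaction uses the duality between polynomial inequalities and priors of \citet{LNS} and \citet{CL}, and the thinning of \citet{Mat}.

Section~\ref{sec.main} states the main results. Section~\ref{sec.est} constructs the estimators behind Theorem~\ref{th.main}. Proofs are in Appendix~\ref{app.A}, and two auxiliary lemmas are in Appendix~\ref{app.B}.

\section{Main results}\label{sec.main}

We first fix the notation. Write $f_i=f(x_i)$, $g_i=g(x_i)$, $\theta_i=f_i+g_i$ and $\Delta_i=g_{i+1}-g_i$. A \emph{jump} is a nonzero $\Delta_i$, and a \emph{segment} is a maximal run of indices on which $g_i$ is constant. Positive constants $c$ and $C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$ in finite sample bounds, depend on $m$ only. A sum over $i$ without limits runs over all $i$ for which the summand is defined.

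Let $\omega$ be continuous, concave and nondecreasing, with $\omega(0)=0$. Throughout,
\[
0<\delta:=\omega(1/n)\le1,\qquad L\ge m+2,\qquad 1\le K\le n/L,\qquad 0<M\le\infty,\qquad \rho:=K/n.
\]
The signal class $\Theta$ consists of the pairs $(f,g)$ such that
\begin{itemize}
\item $|f(x)-f(x')|\le\omega(|x-x'|)$ for all $x,x'\in[0,1]$;
\item $g$ has at most $K$ jumps, and $|\Delta_i|\le M$ for all $i$;
\item every segment of $g$ contains at least $L$ indices.
\end{itemize}
The requirement $K\le n/L$, that is $\rho L\le1$, loses no generality.

By $m$-dependence we mean that $(\veps_i)_{i\le0}$ and $(\veps_i)_{i>m}$ are independent. For Gaussian errors this is the same as $\gamma_h=0$ for $h>m$. Let $\mc E$ be the set of centered, strictly stationary, $m$-dependent laws with $\ME\veps_0^4\le1$, and let $\mc E_G$ be the set of its Gaussian members. For $\mc E'\in\{\mc E,\mc E_G\}$ define
\[
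R_h(\mc E')=\inf_{\wh\gamma}\ \sup_{\Theta\times\mc E'}\ \{\ME(\wh\gamma-\gamma_h)^2\}^{1/2},
\]
where the infimum is over all estimators. Finally, put
\begin{align}
a&=\min\big\{M,\ L^{-1/2},\ (\rho^2L^2\delta\sqrt n)^{-1/3}\big\},& r&=n^{-1/2}+\delta^2+\rho\delta a,\label{eq.rate}\\
\mu&=\max\{\delta,\ a\sqrt L\},& \lambda&=1+\frac{\log(\sqrt n\,r)}{\log(e/\mu)}.\notag
\end{align}

\begin{theorem}\label{th.main}
For $h=0,\ldots,m$,
\[
c\,r/\lambda\le R_h(\mc E_G)\le C\,r.
\]
If $L\ge12m+18$, the same two bounds hold for $R_h(\mc E)$.
\end{theorem}

\begin{remark}\label{rm.log}
Since $\mu\le1$, we have $1\le\lambda\le\log(e\sqrt n\,r)$. Also $r\le 3$. Thus the bounds match up to constants whenever $r=O(n^{-1/2})$, and whenever $\mu=O(n^{-\epsilon})$ for some $\epsilon>0$. In the remaining cases they differ by at most a logarithm, and we do not determine the exact logarithmic factor.
\end{remark}

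\begin{remark}
The number $a$ is the least favourable jump size. A jump of size $a$ next to a movement of $f$ of size $\delta$ shifts a quadratic estimator by about $a\delta/n$. Jumps much larger than $L^{-1/2}$ can be found individually and avoided. Jumps much larger than $(\rho^2L^2\delta\sqrt n)^{-1/3}$ may be invisible individually, but they are useful in the aggregate, because the observations just before a jump contain no other jump. The estimators of Section~\ref{sec.est} exploit both facts.
\end{remark}

The logarithm plays no role at the parametric rate, so that we obtain an exact criterion.

\begin{corollary}\label{cor.rootn}
Fix $0\le h\le m$ and let $\omega$, $K$, $L$ and $M$ depend on $n$. Then $R_h(\mc E_G)=O(n^{-1/2})$ if and only if
\begin{equation}\label{eq.iff}
\omega(1/n)=O(n^{-1/4})\qquad\text{and}\qquad K\,\omega(1/n)\,\min(M,L^{-1/2})=O(\sqrt n).
\end{equation}
If $L\ge3(m+1)$, the same equivalence holds for $R_h(\mc E)$.
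\end{corollary}

\begin{exam}
Let $\omega(x)=x^{1/4}$ and $M=\infty$. For fixed $L$, $\sqrt n$ consistency is possible exactly when $K=O(n^{3/4})$. For $L$ of order $n/K$, it is possible exactly when $K=O(n^{5/6})$.
\end{exam}

\begin{exam}
Let $\omega(x)=x^\alpha$, let $L$ and $M\in[1,\infty]$ be fixed, and let $K=\lfloor n/L\rfloor$. Then $\lambda$ is bounded, and the exact order of $R_h(\mc E_G)$ is
\[
\begin{cases}
n^{-1/2},&1/2\le\alpha\le1,\\
n^{-(4\alpha+1)/6},&1/8\le\alpha\le1/2,\\
n^{-2\alpha},&0<\alpha\le1/8.
\end{cases}
\]
At $\alpha=1/4$ the jumps slow the rate from $n^{-1/2}$ to $n^{-1/3}$.
\end{exam}

The estimators used for Theorem~\ref{th.main} depend on the parameters of $\Theta$. We now describe one that depends only on $m$ and $h$. Let
\[
(F_1,F_2,F_3)(u,v)=\frac{uv}{(u^2-uv+v^2)^2}\,\big(u^2v^2,\ u^2(u-v)^2,\ v^2(u-v)^2\big),
\]
with value zero at the origin. Expanding the squares shows that $F_1+F_2+F_3=uv$. For gaps $s,t\ge\ell:=m+1$ define
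\begin{align*}
S_1(s,t)&=\textstyle\sum_iF_1(y_i-y_{i-s},\ y_{i+h}-y_{i+h+t}),\\
S_2(s,t)&=\textstyle\sum_iF_2(y_i-y_{i-s},\ y_{i+h}-y_{i-s-t}),\\
S_3(s,t)&=\textstyle\sum_iF_3(y_i-y_{i+h+s+t},\ y_{i+h}-y_{i+h+s}).
\end{align*}
With $h_1=0$ and $h_2=h_3=h$, set
\begin{equation}\label{eq.free}
\check\gamma_h=\sum_{j=1}^3\frac{(2\ell+h_j+1)S_j(\ell,\ell)-\ell\,S_j(\ell+1,\ell)-(\ell+h_j)S_j(\ell,\ell+1)}{n-h+h_j}.
\end{equation}

\begin{theorem}\label{th.free}
Let the errors be centered, strictly stationary and $m$-dependent, with $\ME\veps_0^4<\infty$, and put $\sigma^2=\gamma_0$. Suppose that every segment of $g$ contains at least $3(m+1)$ indices. Let $f_1,\ldots,f_n$ be arbitrary, and write $Q_f=n^{-1}\sum_i(f_{i+1}-f_i)^2$ and $\delta_f=\max_i|f_{i+1}-f_i|$. Then, for $h=0,\ldots,m$,
\[
|\BIAS(\check\gamma_h)|\lesssim Q_f+\frac{\delta_f}{n}\Big(\sigma+\sum_i\min(|\Delta_i|,\sigma)\Big),
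\qquad
\VAR(\check\gamma_h)\lesssim\frac{\ME\veps_0^4+\sigma^2Q_f}{n}.
\]
\end{theorem}

\begin{remark}
Under \eqref{eq.LT}, apply Theorem~\ref{th.free} with $f+g$ in the role of $f$ and with no step part. Then $Q_{f+g}\le2\delta^2+2KM^2/n=o(n^{-1/2})$ and $\delta_{f+g}=o(1)$. Hence $\BIAS(\sqrt n\,\check\gamma_h)=o(1)$ and $\VAR(\sqrt n\,\check\gamma_h)=O(1)$, without Gaussianity or any separation of the change points. When $L\ge3(m+1)$, the same two conclusions hold as soon as $\delta=o(n^{-1/4})$ and $K\delta\min(M,1)=o(\sqrt n)$.
\end{remark}

\begin{remark}
We make no claim of optimality for $L\le m+1$. For non-Gaussian errors we do not know whether the thresholds $12m+18$ and $3(m+1)$ can be lowered to $m+2$.
\end{remark}

\section{Properties of the rate optimal difference-based estimators}\label{sec.est}

The three propositions of this section are proved in Appendix~\ref{app.A}. Each of our two constructions produces three statistics: a pilot estimator $\wh\gamma^{(1)}$, a measure $\wh\kappa$ of the jump activity, and a second estimator $\wh\gamma^{(2)}$ which is accurate when $\wh\kappa$ is large.

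Let $b\ge1$ satisfy $\rho b\le1$ and $\nu:=b^3\delta^2\lesssim1$. We call the triple \emph{$b$-regular} over an error class if, for every signal in $\Theta$ and every law in the class, there are random variables $\kappa,\eta\ge0$ with $\ME\eta^2\lesssim1/n$ such that
\begin{align}
|\wh\gamma^{(1)}-\gamma_h|&\lesssim\eta+\beta,\qquad \beta:=\delta^2+\delta\min\{\rho M,\ \rho b^{-1/2},\ \sqrt{\rho\kappa}/b\},\label{A1}\\
\kappa&\lesssim\max(\wh\kappa,0)+\nu+\sqrt b\,\eta,\label{A2}\\
\wh\kappa\,|\wh\gamma^{(2)}-\gamma_h|&\lesssim\eta+\delta^2(\kappa+\nu)\qquad\text{on }\{\wh\kappa>0\}.\label{A3}
\end{align}
The estimator $\wh\gamma^{(2)}$ is needed only on $\{\wh\kappa>0\}$.

\begin{proposition}\label{pr.switch}
Given a $b$-regular triple, put $\kappa_1=\{b^2/(n\rho\delta^2)\}^{1/3}$. Let $\wh\gamma^*=\wh\gamma^{(2)}$ if $\wh\kappa\ge\nu+\kappa_1$, and $\wh\gamma^*=\wh\gamma^{(1)}$ otherwise. Then
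\begin{align*}
\{\ME(\wh\gamma^{(1)}-\gamma_h)^2\}^{1/2}&\lesssim n^{-1/2}+\delta^2+\rho\delta\min(M,b^{-1/2}),\\
\{\ME(\wh\gamma^*-\gamma_h)^2\}^{1/2}&\lesssim n^{-1/2}+\delta^2+\rho\delta(\rho^2b^2\delta\sqrt n)^{-1/3}.
\end{align*}
\end{proposition}

\subsection{On Gaussian errors and short segments}

For a frequency $t\in\{1,\ldots,m+1\}$, which we suppress from the notation, let
\[
G_k=\frac1n\sum_i\cos\{t(y_{i+k}-y_i)\},\qquad D_k=\frac1n\sum_i\cos\{t(y_{i+k}-2y_i+y_{i-1})\}.
\]
We estimate $v_k=t^2(\gamma_0-\gamma_k)$. With $\Lambda(x)=-\log\min\{1,\max(x,e^{-2t^2})\}$, define
\begin{gather*}
\wh v_{m+1}=\wh v_{m+2}=\Lambda\big((m+2)G_{m+1}-(m+1)G_{m+2}\big),\qquad
\wh\kappa=e^{\wh v_{m+1}}(G_{m+1}-G_{m+2}),\\
\wh v_k=\Lambda\Big(\frac{G_k}{\max\{1-k\wh\kappa,\ 1/(m+1)\}}\Big),\qquad 1\le k\le m.
\end{gather*}
For $1\le k\le m+1$ these estimates are corrected by one Newton step:
\begin{gather*}
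\Psi_k=1-e^{\wh v_1}G_1-e^{\wh v_k}G_k+\tfrac12e^{\wh v_{k+1}}G_{k+1}+\tfrac12e^{2\wh v_1+2\wh v_k-\wh v_{k+1}}D_k,\\
\tilde v_k=\wh v_k+(\Psi_k-k\Psi_1/2)/\wh\kappa.
\end{gather*}
Put $\wh v_0=\tilde v_0=0$, and let $\wh t$ be the smallest frequency that minimizes $\wh\kappa$. At $t=\wh t$ set
\[
\wh\gamma^{(1)}=(\wh v_{m+1}-\wh v_h)/t^2,\qquad \wh\gamma^{(2)}=(\tilde v_{m+1}-\tilde v_h)/t^2 .
\]

\begin{proposition}\label{pr.gauss}
For $L\ge m+2$, the triple $(\wh\gamma^{(1)},\wh\kappa,\wh\gamma^{(2)})$ evaluated at $\wh t$ is $1$-regular over $\mc E_G$.
\end{proposition}

\subsection{On errors with four moments}

Let $L\ge12m+18$, and take
\begin{equation}\label{eq.b}
b=\max\big\{2m+3,\ \lfloor\min(L/6,\ \delta^{-2/3},\ n^{1/6})\rfloor\big\},\qquad N=\lfloor n/b\rfloor .
\end{equation}
Then $6b\le L$ and $\nu\lesssim1$. Block $k$ is $\{(k-1)b+1,\ldots,kb\}$, and its \emph{core} is obtained by deleting its last $m$ indices. The errors on different cores are independent and identically distributed. Let $T_k$ be $\sqrt b$ times the mean of the $y_i$ over core $k$. Let $Z_k$ be the mean of
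\[
z_i=-(y_{i+1}-y_i)\sum_{l=h+1}^{m+1}(l-h)(y_{i+l+1}-y_{i+l})
\]
over those $i$ for which $i,\ldots,i+m+2$ lie in core $k$. Up to boundary terms, the mean of all the $z_i$ is the estimator of \citet{LHNXD}. We reweight it. With $w(x)=1/(1+x^2)$, put
\[
w_k=w(T_{k+1}-T_{k-1}),\qquad A_k=w(T_{k+3}-T_{k+2})-w(T_{k+4}-T_{k+2}).
\]
The weight $w_k$ discounts a block that contains a large jump, while $A_k$ favours blocks that come shortly before a jump. The three variables $Z_k$, $w_k$ and $A_k$ are independent. Writing $\av{X}=(b/n)\sum_{k=2}^{N-4}X_k$, let $\wh\gamma^{(1)}$ be the projection of $\av{wZ}/\av{w}$ onto $[-1,1]$, and let
\[
\wh\kappa=\av{Aw},\qquad \wh\gamma^{(2)}=\av{AwZ}/\wh\kappa .
\]

\begin{proposition}\label{pr.block}
For $L\ge12m+18$, this triple is $b$-regular over $\mc E$.
\end{proposition}

\appendix

\section{Proofs of the results of Sections~\ref{sec.main} and \ref{sec.est}}\label{app.A}

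We repeatedly use that the indices of the jumps lie in $[L,n-L]$ and are at least $L$ apart. We write $\|\cdot\|$ for the Euclidean norm, $\one_j$ for the $j$th coordinate vector of $\mathbb R^n$, and $\partial_u$ for the derivative in the direction $u$.

\begin{proof}[Proof of Theorem~\ref{th.main}, upper bounds]
If $L<12m+18$, then $L\asymp1$. By Proposition~\ref{pr.gauss}, one of the two estimators of Proposition~\ref{pr.switch} has risk $O(r)$ over $\mc E_G$.

If $L\ge12m+18$, use Proposition~\ref{pr.block} instead. When the minimum in \eqref{eq.b} is $L/6$, we have $b\asymp L$ and conclude in the same way. Otherwise
\[
\rho\delta b^{-1/2}\le\delta b^{-3/2}\lesssim\delta(\delta+n^{-1/4})\lesssim\delta^2+n^{-1/2},
\]
so that $\wh\gamma^{(1)}$ has risk $O(r)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th.main}, lower bound]
It suffices to treat $\mc E_G$. Suppose that $\MP_0$ and $\MP_1$ are laws of $y$, each obtained by adding a random signal to independent errors with law in $\mc E_G$. Suppose that under each the signal belongs to $\Theta$ with probability at least $7/8$, that the two values of $\gamma_h$ differ by at least $\tau$, and that the total variation distance is at most $1/4$. For any estimator, the two probabilities of an error of at least $\tau/2$ add up to at least $3/4$. For some signal in $\Theta$ this probability is therefore at least $1/4$, and
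\begin{equation}\label{eq.two}
R_h(\mc E_G)\ge\tau/4 .
\end{equation}

Any vector with $\max_i|f_i|\le\delta/2$ is allowed as the continuous part. Indeed, its linear interpolant, extended as a constant to $[0,1/n]$, satisfies $|f(x)-f(x')|\le\delta\min(1,n|x-x'|)\le\omega(|x-x'|)$ by concavity. The constant $\int f$ can be moved into $g$.

Let $c_0\le1/24$ be a sufficiently small positive constant. By the definition of $\lambda$,
\begin{equation}\label{eq.q}
(\mu/e)^{\lceil\lambda\rceil-1}\le(\sqrt n\,r)^{-1}\le 1.
\end{equation}

\emph{Step 1: the terms $n^{-1/2}$ and $\delta^2/\lambda$.}
Let $y_i=X_i+X_{i-h}$ with $X_i=(W_i+sV_i)/4$. Here $6s^2\le1/2$, the $W_i$ are standard normal, and all variables are independent. Under $\MP_0$ the $V_i$ are standard normal and are part of the errors. Under $\MP_1$ they are part of $f$ and follow the Gauss--Hermite quadrature law with $q$ nodes. This law is supported in $[-2\sqrt q,2\sqrt q]$ and has the same first $2q-1$ moments as $N(0,1)$. Both error laws belong to $\mc E_G$, and the values of $\gamma_h$ differ by at least $s^2/16$.

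Let $\varphi$ be the standard normal density and $\mathrm{He}_k$ the monic Hermite polynomials. The density of $W_i+sV_i$ is $\varphi\sum_ks^k\,\ME[V_i^k]\,\mathrm{He}_k/k!$, and under $\MP_0$ it is at least $\varphi/\sqrt2$. For $k\ge2q$ we have $|\ME V_i^k|\le(2k)^{k/2}$ under both laws. By orthogonality, the $\chi^2$ divergence for one $X_i$ is at most
\[
\sqrt2\sum_{k\ge2q}4s^{2k}(2k)^k/k!\lesssim(6s^2)^{2q}.
\]
There are at most $2n$ variables $X_i$. So the total variation distance is at most $1/4$ when $n(6s^2)^{2q}$ is below a small constant.

First take $q=1$ and $s=c_0n^{-1/4}$. Then $f=0$, and \eqref{eq.two} gives $R_h(\mc E_G)\gtrsim n^{-1/2}$. Next take $q=\lceil\lambda\rceil$ and $s=c_0\delta/\sqrt q$. Then $|f_i|\le c_0\delta$, and by \eqref{eq.q},
\[
n(6s^2)^{2q}\le36c_0^4\,n\delta^4(\mu/e)^{4(q-1)}\le36c_0^4 .
\]
This gives $R_h(\mc E_G)\gtrsim\delta^2/\lambda$.

\emph{Step 2: a path of priors.}
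It remains to obtain $\rho\delta a/\lambda$ when $\rho\delta a\ge\delta^2$. In this case $\delta\le a$ and $\delta^2\le\rho\delta a\le(\delta^2/\sqrt n)^{1/3}$, so that
\begin{equation}\label{eq.regime}
\mu=a\sqrt L,\qquad\sqrt n\,\delta^4\le1 .
\end{equation}
Put $q=\lceil\lambda\rceil$. Let $(U,\psi)$ and $(V,\tilde\psi)$ be given by Lemma~\ref{lem.bern} with degrees $q$ and $4$, and let $B$ be Bernoulli$(1/2)$. For $t\in[0,1]$, let the marks $(U_j,V_j,B_j)$ be independent, with density
\[
1+t\,(2B-1)\psi(U)\tilde\psi(V)
\]
relative to the product of the three laws. We write $\ME_t$ for expectation at the parameter $t$. For $j\in J=\{L+1,\ldots,n-2L\}$ define
\[
\xi_j=c_0aU_j(\pi_j+B_j\one_j)+c_0\delta V_j\one_{j+h},\qquad \pi_j=\one_{j+1}+\cdots+\one_{j+L}.
\]
For every $t$ the vector $\xi_j$ has a symmetric law, and $\|\xi_j\|\le3c_0\mu$.

Independently of the marks, let $(\zeta_j)_{j\in\mathbb Z}$ be independent Bernoulli$(c_0\rho)$ variables. Let $I_j$ be the indicator that $\zeta_j=1$ and $\zeta_l=0$ for $0<|l-j|\le2L$. Since $\rho L\le1$, the probability $p=\ME I_j$ lies in $[c_0\rho/2,c_0\rho]$. The signal is $\sum_{j\in J}I_j\xi_j$, where the first summand of $\xi_j$ goes into $g$ and the second into $f$. All segments have at least $L$ indices, all jumps are at most $M$ in size, and $|f_i|\le\delta/2$. The expected number of jumps is at most $2c_0K$. By Markov's inequality the signal is in $\Theta$ with probability at least $7/8$.

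Set $\tau=p\,c_0^2a\delta/(8q)$. The errors are $W/2+Y$, where $W\sim N(0,\mathrm{Id})$ and $Y$ is an independent centered Gaussian vector with covariance
\[
\frac14\mathrm{Id}-t\tau\sum_{j=1}^{n-h}(\one_j\one_{j+h}^\top+\one_{j+h}\one_j^\top).
\]
Since $\tau<1/8$, this Toeplitz matrix has a positive symbol, and the error law belongs to $\mc E_G$. Between $t=0$ and $t=1$, $\gamma_h$ changes by at least $\tau\gtrsim\rho\delta a/\lambda$.

Let $X=Y+\sum_{j\in J}I_j\xi_j$. For measurable $\Phi$ with $|\Phi|\le1$, let $F(x)=\ME\Phi(x+W/2)$ and $\Pi(t)=\ME_t\Phi(y)=\ME_tF(X)$. By \eqref{eq.two}, it suffices to show that $|\Pi'(t)|\le Cc_0^3$, with $C$ independent of $c_0$, $t$ and $\Phi$.

\emph{Step 3: the derivative along the path.}
Write $H_j=\partial_j\partial_{j+h}F$ and
\[
\mc L_j(z)=\ME_0\big[(2B_j-1)\psi(U_j)\tilde\psi(V_j)F(z+\xi_j)\big].
\]
We differentiate the density of the marks and the Gaussian density of $Y$. Since $\ME_0(2B_j-1)=0$, the $j$th mark contributes only when $I_j=1$. Thus
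\begin{equation}\label{eq.der}
\Pi'(t)=\sum_{j\in J}\ME_t[I_j\,\mc L_j(X-\xi_j)]-\tau\sum_{j=1}^{n-h}\ME_tH_j(X).
\end{equation}

Let $X^j=X-\sum_{k\in J,\,|k-j|\le4L}I_k\xi_k$. This vector is independent of $(\zeta_l)_{|l-j|\le2L}$. At most four of the subtracted terms are nonzero, so $\|X-X^j\|\le12c_0\mu\le1/2$. Define
\[
\Gamma_{j,k}=\sup\{|\partial_u^kH_j(z)|:\ \|u\|=1,\ \|z-X^j\|\le1/2\},
\]
which is a function of $X^j$. Lemma~\ref{lem.herm}, applied at $x=X$, gives
\begin{equation}\label{eq.Gamma}
\sum_{j\in J}\Gamma_{j,k}\le C_0^{k+1}\sqrt{k!\,n}.
\end{equation}

Average over $B_j$ and use $\ME_0\tilde\psi(V)=0$. Two applications of the fundamental theorem of calculus give
\[
\mc L_j(z)=\frac{c_0^2a\delta}{2}\int_0^1\!\!\int_0^1\ME_0\Big[U\psi(U)\,V\tilde\psi(V)\,
H_j\big(z+c_0aU(\pi_j+s\one_j)+s'c_0\delta V\one_{j+h}\big)\Big]ds\,ds' .
\]
By Lemma~\ref{lem.bern}, $\ME_0[V\tilde\psi(V)P(V)]=P(0)/4$ for polynomials $P$ of degree at most $3$, and $\ME_0[U\psi(U)P(U)]=P(0)/q$ for degree at most $q-1$. Apply Taylor's formula first in $V$ and then in $U$. If $I_j=1$ and $z=X-\xi_j$, all points involved are within $1/2$ of $X^j$, and therefore
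\begin{equation}\label{eq.rem}
\Big|\mc L_j(z)-\frac\tau pH_j(z)\Big|\le c_0^2a\delta\Big\{\delta^4\Gamma_{j,4}+\frac{(2c_0\mu)^q}{q!}\Gamma_{j,q}\Big\}.
\end{equation}
The right-hand side is independent of $I_j$. If $2C_0c_0\le1/e$, then by \eqref{eq.Gamma} these remainders contribute to \eqref{eq.der} at most
\begin{equation}\label{eq.e1}
Cc_0^3\,\rho\delta a\sqrt n\,\{\delta^4+(\mu/e)^q\}.
\end{equation}

\emph{Step 4: the effect of the thinning.}
Let $N_j$ be the event that $\zeta_l=0$ for all $|l-j|\le2L$. The law of $X-\xi_j$ given $I_j=1$ equals the law of $X$ given $N_j$. Indeed, on both events $I_k=0$ for $0<|k-j|\le2L$, and the $I_k$ with $|k-j|>2L$ do not involve $\zeta_j$. After \eqref{eq.rem}, what remains of the terms of \eqref{eq.der} with index $j\in J$ is therefore $\tau$ times
\[
\ME_t[H_j(X)\mid N_j]-\ME_tH_j(X)=\ME_t\Big[\Big(\frac{1_{N_j}}{\MP(N_j)}-1\Big)\{H_j(X)-H_j(X^j)\}\Big].
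\]
Here we used that $X^j$ is independent of $N_j$. Given $\zeta$ and $X^j$, the vector $X-X^j$ has mean zero. So the conditional expectation of the term in braces is at most $\mu^2\Gamma_{j,2}$ in absolute value. Moreover
\[
\ME\big|1_{N_j}/\MP(N_j)-1\big|=2\{1-\MP(N_j)\}\le\rho L .
\]
By independence and \eqref{eq.Gamma}, these terms contribute at most
\begin{equation}\label{eq.e2}
C\tau\rho L\mu^2\sqrt n\le Cc_0^3\,\rho^2L^2\delta a^3\sqrt n .
\end{equation}
Finally, at most $3L$ indices in the second sum of \eqref{eq.der} lie outside $J$. By Lemma~\ref{lem.herm} with $k=0$, they contribute at most $C\tau\sqrt L\le Cc_0^3$.

The bound \eqref{eq.e1} is at most $Cc_0^3$, by \eqref{eq.q}, \eqref{eq.regime} and $\rho\delta a\le\min(1,r)$. The bound \eqref{eq.e2} is at most $Cc_0^3$, by the definition of $a$. Hence $|\Pi'(t)|\le Cc_0^3$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th.free}]
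Fix $j$ and one of the three pairs $(s,t)$ in \eqref{eq.free}. Write $P_i(y)$ for the argument of $F_j$ in $S_j(s,t)$. There are $n-s-t-h$ summands. Each $P_i(y)$ is a linear function of $s+t+h\le3(m+1)$ consecutive increments of $y$. Of these, $s$ enter with the coefficient vector $p_j$, another $t+h_j$ enter with $p_j'$, and the rest do not enter, where
\[
p_1=(1,0),\ p_1'=(0,-1);\qquad p_2=(1,1),\ p_2'=(0,1);\qquad p_3=(-1,-1),\ p_3'=(-1,0).
\]
At most one of these increments carries a jump, so $P_i(g)$ lies on $\mathbb Rp_j\cup\mathbb Rp_j'$. Both $F_j$ and $\nabla F_j$ vanish on these two lines. Since $F_j$ is homogeneous of degree two and smooth away from the origin, $\nabla F_j$ is Lipschitz on $\mathbb R^2$.

By $m$-dependence, $P_i(\veps)$ has the law of $\xi=(\veps_0-\veps',\veps_h-\veps'')$, where $\veps'$ and $\veps''$ are copies of $\veps_0$, independent of each other and of $(\veps_0,\veps_h)$. This law does not depend on $i$, $j$, $s$ or $t$. Also $\sum_j\ME F_j(\xi)=\ME[(\veps_0-\veps')(\veps_h-\veps'')]=\gamma_h$.

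Because $\nabla F_j(P_i(g))=0$,
\[
|F_j(P_i(y))-F_j(P_i(\theta))|\lesssim\|P_i(f)\|\,\|P_i(\veps)\|+\|P_i(\veps)\|^2 .
\]
So the $i$th summand has variance $O(\sigma^2\|P_i(f)\|^2+\ME\veps_0^4)$. The summands have a range of dependence bounded in terms of $m$, and $\sum_i\|P_i(f)\|^2\lesssim nQ_f$. This proves the variance bound.

For the bias, note that $\|\nabla F_j(P_i(g)+\xi)-\nabla F_j(\xi)\|\lesssim\min(\|P_i(g)\|,\|\xi\|)$. Taylor's formula gives
\begin{equation}\label{eq.bias}
\begin{split}
\ME F_j(P_i(y))={}&\ME F_j(P_i(g)+\xi)+\ME\nabla F_j(\xi)\cdot P_i(f)\\
&+O\big(\|P_i(f)\|\min(\|P_i(g)\|,\sigma)+\|P_i(f)\|^2\big).
\end{split}
\end{equation}
As $i$ varies, every jump occupies each position in the window exactly once. The same holds for all but $O(1)$ of the increments of $f$. Summing \eqref{eq.bias}, we get
\[
\ME S_j(s,t)=(n-s-t-h)\,\ME F_j(\xi)+s\alpha_j+(t+h_j)\alpha_j'
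+O\Big(nQ_f+\delta_f\sigma+\delta_f\sum_i\min(|\Delta_i|,\sigma)\Big),
\]
with $\alpha_j$ and $\alpha_j'$ independent of $(s,t)$. The numerator in \eqref{eq.free} maps an affine function of $(s,t)$ to its value at $(0,-h_j)$. Here that value is $(n-h+h_j)\ME F_j(\xi)$. Summing over $j$ proves the bias bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor.rootn}]
By Theorem~\ref{th.main} and Remark~\ref{rm.log}, $\sqrt nR_h(\mc E_G)$ is bounded if and only if $\sqrt n\,r$ is bounded. Clearly \eqref{eq.iff} implies the latter.

Conversely, suppose that $\sqrt n\,r$ is bounded. The first part of \eqref{eq.iff} is immediate. So is the second, for those $n$ at which $a=\min(M,L^{-1/2})$. For the other $n$, the inequality $\rho L\le1$ gives
\[
(\sqrt n\,\rho\delta L^{-1/2})^2\le n\rho\delta^2/L^2=(\sqrt n\,\rho\delta a)^3=O(1).
\]
For $\mc E$, necessity follows from $\mc E_G\subset\mc E$. Sufficiency follows from Theorem~\ref{th.main} when $L\ge12m+18$, and from Theorem~\ref{th.free} when $3(m+1)\le L<12m+18$.
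\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr.switch}]
The first bound follows from \eqref{A1}. For the second, let $r_1=\rho\delta(\rho^2b^2\delta\sqrt n)^{-1/3}$, and note that $r_1=\delta\sqrt{\rho\kappa_1}/b=n^{-1/2}/\kappa_1$. If $\wh\kappa<\nu+\kappa_1$, then \eqref{A1} and \eqref{A2} give
\[
|\wh\gamma^*-\gamma_h|\lesssim\eta+\delta^2+\frac\delta b\sqrt{\rho(\kappa_1+\nu+\sqrt b\,\eta)}
\le\eta+\delta^2+r_1+\delta^2\sqrt{\rho b}+\delta\sqrt\eta\lesssim\eta+\delta^2+r_1 .
\]
Otherwise \eqref{A2}, \eqref{A3} and $\delta^2\sqrt b\le\nu\lesssim1$ give
\[
|\wh\gamma^*-\gamma_h|\lesssim\{\eta+\delta^2(\wh\kappa+\nu)\}/\wh\kappa\lesssim\delta^2+\eta/\kappa_1 .
\]
Now use $\ME\eta^2\lesssim1/n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr.gauss}]
Let $\kappa(t)=n^{-1}\sum_i(1-\cos t\Delta_i)$, and let $\beta(t)$ be as in \eqref{A1} with $b=1$ and $\kappa=\kappa(t)$. Let $\eta$ be $1/n$ plus the largest deviation from its mean of any $G_k$ $(k\le m+2)$ or $D_k$ $(k\le m+1)$, at any of the $m+1$ frequencies. The summands are bounded and finitely dependent, so $\eta\le3$ and $\ME\eta^2\lesssim1/n$.

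Each difference involved contains at most $m+2$ consecutive increments, and hence at most one jump. We have $\cos(x+u)=\cos x+O(|u\sin x|+u^2)$. By the Cauchy--Schwarz inequality and the trivial bounds on the sine, $n^{-1}\sum_i|\sin t\Delta_i|\lesssim\min\{\rho M,\rho,\sqrt{\rho\kappa}\}$. The Gaussian characteristic function therefore gives, at every frequency,
\begin{equation}\label{eq.GD}
\begin{split}
e^{v_k}G_k&=1-k\kappa+O(\beta+\eta),\\
e^{2v_1+2v_k-v_{k+1}}D_k&=1-(k+1)\kappa+O(\beta+\eta).
\end{split}
\end{equation}
The map $\Lambda$ is Lipschitz, $\Lambda(e^{-v_k})=v_k$, and $v_{m+1}=v_{m+2}$. Hence
\begin{equation}\label{eq.kap}
|\wh v_{m+1}-v_{m+1}|+|\wh\kappa-\kappa|\lesssim\beta+\eta .
\end{equation}
Since $\beta\le\delta^2+\delta\sqrt\kappa$, this implies \eqref{A2}.

The weights $\varpi_t=\frac2{m+1}(1-\frac t{m+2})$, $1\le t\le m+1$, add up to one. Nonnegativity of the Fej\'er kernel gives $\sum_t\varpi_t\cos tx\ge-1/(m+1)$ for all $x$. So a minimizer $t_0$ of $\kappa(t)$ satisfies
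\[
\kappa(t_0)\le\rho\,\frac{m+2}{m+1}\le\frac1{m+1}.
\]
Also $\beta(t_0)\le\beta(\wh t\,)$. By \eqref{eq.kap}, $\wh\kappa(\wh t\,)\le\wh\kappa(t_0)\le1/(m+1)+O(\beta(\wh t\,)+\eta)$. From now on $t=\wh t$. For $k\le m$, the denominator in the definition of $\wh v_k$ is then $1-k\kappa+O(\beta+\eta)$, and it is at least $1/(m+1)$. With \eqref{eq.GD} and \eqref{eq.kap}, this shows that $u_k:=\wh v_k-v_k=O(\beta+\eta)$ for all $k\le m+2$. This proves \eqref{A1}.

Let $\Psi_k^0$ be $\Psi_k$ with $v$ in place of $\wh v$. The product formula for cosines gives
\[
\Psi_k^0=\frac1n\sum_i\{1-\cos t(\theta_i-\theta_{i-1})\}\{1-\cos t(\theta_{i+k}-\theta_i)\}+O(\eta).
\]
At most one of the two factors contains a jump, and $1-\cos(x+u)\le2(1-\cos x)+u^2$. Thus $\Psi_k^0=O(\eta+\delta^2\kappa+\delta^4)$. Expanding the exponentials and using \eqref{eq.GD},
\begin{align*}
\Psi_k-\Psi_k^0&=-u_1(1-\kappa)-u_k(1-k\kappa)+(u_1+u_k)\{1-(k+1)\kappa\}+O((\beta+\eta)^2)\\
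&=-\kappa(ku_1+u_k)+O((\beta+\eta)^2).
\end{align*}
Since $(\beta+\eta)^2\lesssim\eta+\delta^2\kappa+\delta^4$, it follows from \eqref{eq.kap} that
\[
\wh\kappa(\tilde v_k-v_k)=(\wh\kappa-\kappa)u_k+O(\eta+\delta^2\kappa+\delta^4)=O(\eta+\delta^2\kappa+\delta^4).
\]
This proves \eqref{A3}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr.block}]
We take $\kappa=(b/n)\sum_i\min(b\Delta_i^2,1)$.

\emph{The weights.}
The variables $T_k-\ME T_k$ are independent and identically distributed, with variance $O(1)$. Let $\phi$ be their characteristic function. For $k\ne l$ we have $\ME w(T_k-T_l)=\bar w(\ME T_k-\ME T_l)$, where
\[
\bar w(x)=\frac12\int_{\mathbb R}\cos(sx)\,|\phi(s)|^2e^{-|s|}\,ds .
\]
Put $\chi=\bar w(0)-\bar w$. Then
\begin{equation}\label{eq.w}
\bar w\asymp w,\qquad\chi(x)\asymp\min(x^2,1),\qquad|\chi(x+u)-\chi(x)|\lesssim|u|\min(|x|,1)+u^2 .
\end{equation}
The first relation follows from Jensen's inequality and $w(x+u)\le2(1+u^2)w(x)$. The other two follow from the integral, since $1-Cs^2\le|\phi(s)|^2\le1$.

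Assign the jump $\Delta_i$ to the block $j$ that contains $i$. Then $6\le j\le N-5$, and the blocks of different jumps are at least six apart. With $x=\sqrt b\,\Delta_i$, this jump adds $0$ to $\ME T_k$ for $k<j$, adds $x$ for $k>j$, and adds $\vartheta x$ for $k=j$, for some $\vartheta\in[0,1]$. The function $f$ adds $O(\sqrt\nu)$ to $\ME T_k-\ME T_l$ when $|k-l|\le2$.

Call $j-4$, $j-3$ and $j-2$ the \emph{precursors} of this jump. They lie in $[2,N-4]$, and different jumps have different precursors. If $k$ is a precursor, blocks $k-1$, $k$ and $k+1$ carry no jump. For any $k$ with this last property, $\ME w_k=\bar w(0)+O(\nu)$ and $\ME w_k\gtrsim1$. Each jump destroys the property for at most three values of $k$ and has three precursors. So at least half of the $k\in[2,N-4]$ have it, and $\ME\av w\gtrsim1$.

By \eqref{eq.w}, the values of $\ME A_k$ at the three precursors are
\[
\chi(\vartheta x),\qquad\chi(x)-\chi(\vartheta x),\qquad0,
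\]
each up to an error $O(\sqrt\nu\min(|x|,1)+\nu)$. Consequently $|\ME A_k|\lesssim\min(x^2,1)+\nu$ at a precursor, and
\[
\sum_{k=j-4}^{j-2}\ME A_k\,\ME w_k\ge c\min(x^2,1)-C\nu .
\]
If $k$ is not a precursor, then $|\ME A_k|\lesssim\nu$. It follows that
\begin{equation}\label{eq.Ekap}
\ME\wh\kappa\ge c\kappa-C\nu .
\end{equation}

\emph{The weighted sums.}
The increments of $\veps$ have autocovariance $2\gamma_l-\gamma_{l-1}-\gamma_{l+1}$ at lag $l$, and
\[
\sum_{l=h+1}^{m+1}(l-h)(\gamma_{l-1}-2\gamma_l+\gamma_{l+1})=\gamma_h .
\]
Moreover $\Delta_i\Delta_{i+l}=0$ for $1\le l\le m+1$. Let $J_k$ be the absolute size of the jump assigned to block $k$, or zero if there is none. The statistic $Z_k$ averages $b-2m-2\asymp b$ finitely dependent terms, of which $O(1)$ involve the jump. Together with \eqref{eq.w}, this gives
\[
|\ME Z_k-\gamma_h|\lesssim\delta^2+\frac{\delta J_k}b,\qquad
\ME(Z_k-\gamma_h)^2\lesssim\frac1b+\frac{J_k^2}{b^2},\qquad
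\ME w_k\lesssim\frac1{1+bJ_k^2}.
\]
By independence and $0<w_k\le 1$, the variables $Y_k=w_k(Z_k-\gamma_h)$ satisfy
\begin{equation}\label{eq.Y}
\ME Y_k^2\lesssim1/b,\qquad|\ME Y_k|\lesssim\delta^2+(\delta/b)\min(J_k,b^{-1/2}).
\end{equation}
The Cauchy--Schwarz inequality gives $n^{-1}\sum_i\min(|\Delta_i|,b^{-1/2})\le\sqrt{\rho\kappa}/b$. Hence $\av{|\ME Y|}\lesssim\beta$. At a precursor $J_k=0$. Treating precursors and the other indices separately, we obtain
\begin{equation}\label{eq.AY}
|\ME\av{AY}|\lesssim\delta^2\kappa+\nu\beta\le\delta^2\big(\kappa+\nu+\sqrt{\nu\kappa\rho b}\,\big)\lesssim\delta^2(\kappa+\nu).
\end{equation}

\emph{Conclusion.}
Let $\Omega$ be the event $\av w<\ME\av w/2$, and put
\[
\eta=|\av Y-\ME\av Y|+|\av{AY}-\ME\av{AY}|+b^{-1/2}|\wh\kappa-\ME\wh\kappa|+1_\Omega .
\]
All the summands are $5$-dependent in $k$, and $|A_k|\le1$. By \eqref{eq.Y}, the first three terms have second moment $O(1/n)$. The fourth central moment of $\av w$ is $O(b^2/n^2)$, and $b\lesssim n^{1/6}$, so $\MP(\Omega)\lesssim1/n$. Thus $\ME\eta^2\lesssim1/n$.

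Since $|\gamma_h|\le1$, we have $|\wh\gamma^{(1)}-\gamma_h|\lesssim|\av Y|+1_\Omega$, which gives \eqref{A1}. Inequality \eqref{A2} follows from \eqref{eq.Ekap}. Inequality \eqref{A3} follows from \eqref{eq.AY} and $\wh\kappa(\wh\gamma^{(2)}-\gamma_h)=\av{AY}$.
\end{proof}

\section{Lemmas used in Appendix~\ref{app.A}}\label{app.B}

\begin{lemma}\label{lem.bern}
For every integer $q\ge1$ there are a symmetric random variable $U$ with values in $[-1,1]$ and an odd function $\psi$ with $|\psi|\le1$ such that
\[
\ME[\psi(U)P(U)]=P'(0)/q
\]
for all polynomials $P$ of degree at most $q$.
\end{lemma}

\begin{proof}
Bernstein's inequality states that $|P'(0)|\le q\max_{[-1,1]}|P|$ for such $P$. By the Hahn--Banach and Riesz theorems, the functional $P\mapsto P'(0)/q$ is represented by a signed measure on $[-1,1]$ of total variation at most one. The odd part $\varsigma$ of this measure has the same properties and no atom at zero. Let $U$ have law $|\varsigma|$, with the missing mass placed at zero. Let $\psi$ be an odd version of $d\varsigma/d|\varsigma|$, with $\psi(0)=0$.
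\end{proof}

\begin{lemma}\label{lem.herm}
Let $\Phi:\mathbb R^n\to[-1,1]$ be measurable, $W\sim N(0,\mathrm{Id})$, $F(x)=\ME\Phi(x+W/2)$ and $H_j=\partial_j\partial_{j+h}F$. There is an absolute constant $C_0$ with the following property. For all $k\ge0$, $J\subset\{1,\ldots,n-h\}$, $x\in\mathbb R^n$, unit vectors $u_j$ and points $z_j$ with $\|z_j-x\|\le1$,
\[
\sum_{j\in J}|\partial_{u_j}^kH_j(z_j)|\le C_0^{k+1}\sqrt{k!\,|J|}.
\]
\end{lemma}

\begin{proof}
For a multi-index $\alpha$ we have $\partial^\alpha F(x)=2^{|\alpha|}\ME[\Phi(x+W/2)\,\mathrm{He}_\alpha(W)]$. The variables $\mathrm{He}_\alpha(W)/\sqrt{\alpha!}$ are orthonormal. By Bessel's inequality, the tensor of derivatives of order $l$ satisfies
\[
\|\nabla^lF(x)\|^2=\sum_{|\alpha|=l}\frac{l!}{\alpha!}\{\partial^\alpha F(x)\}^2\le4^l\,l!
\]
for every $x$. In particular, the Taylor series of $F$ and of its derivatives converge to them everywhere, and
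\[
\partial_{u_j}^kH_j(z_j)=\sum_{l\ge0}\frac1{l!}\,\nabla^{k+l+2}F(x)\cdot\big(\one_j\otimes\one_{j+h}\otimes u_j^{\otimes k}\otimes(z_j-x)^{\otimes l}\big).
\]
For fixed $l$, the tensors in parentheses have norm at most one. They are orthogonal for different $j$ because of their first factor. The Cauchy--Schwarz and Bessel inequalities give
\[
\sum_{j\in J}|\partial_{u_j}^kH_j(z_j)|\le\sqrt{|J|}\,\sum_{l\ge0}\frac{2^{k+l+2}\sqrt{(k+l+2)!}}{l!}.
\]
The claim follows from $(k+l+2)!\le2\cdot3^{k+l+2}\,k!\,l!$ and $\sum_l12^{l/2}/\sqrt{l!}<\infty$.
\end{proof}

\end{document}
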